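\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\Opt}{\mathcal R^*}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\thr}{\mathrm{th}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\move}{\mathrm{move}}

\title{\bf The Minimax Rate of Pool-Based Active Learning\\ for Every Number of Batches}
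\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax excess risk of pool-based active learning with $r$ batches of labels under Tsybakov noise, for every $r$ and every noise exponent $\alpha>0$. For well-specified classes of finite VC-subgraph dimension, the worst-case exponent of the rate obeys a Fibonacci-type recurrence in $r$. A simple algorithm that solves one least-squares problem per batch attains it, with no eluder dimension or disagreement coefficient in the bound. When only the Bayes classifier is assumed to lie in the class, we find the exponent for every infinite VC class. There are exactly two possibilities, according to whether the star number is finite, and one oracle-efficient algorithm attains both. It follows that $\Theta(\log\log N)$ batches are necessary and sufficient to match sequential learning with $N$ labels, except that a constant number suffices when $\alpha>1$ and the star number is infinite. The algorithms do not know $\alpha$, never request a label twice, and need a pool no larger than the sample a passive learner would use.
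\end{abstract}

\section{Introduction}\label{s:intro}

An active learner saves labels by letting past answers decide what it asks next. Each such decision has a cost of its own: a request goes out to the annotators, and a model is refitted when they reply. Labels are therefore bought in a few large batches. The basic quantitative question is how much accuracy $r$ batches of $B$ labels can buy.

\citet{gwz22} studied batch learning from a pool of $T$ points, with a well-specified class $\cF$ and Tsybakov noise of exponent $\alpha$. They obtain excess risk of order $N^{-(1+\alpha)/2}$ from $N$ labels and $O(\log T)$ re-trainings. Their general bound involves a quantity $\Dim$, related to the eluder dimension, which can be of order $T$ even for indicators of single points. They ask whether a much smaller dimension can replace it. Their analysis also does not say how many stages are necessary.

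We resolve both issues. Where $\Dim$ is small, no interaction is needed: one batch already gives their rate. In general the VC-subgraph dimension can take the place of $\Dim$, but then the number of batches matters, and we compute exactly how.

\subsection{Content and contributions}

Let $b=2/\alpha$. In each setting of Table~\ref{t:rates}, the minimax excess risk is, up to logarithmic factors and the dimension of the class,
\[
B^{-\kappa_r}+T^{-\frac{1+\alpha}{2+\alpha}},\qquad
\kappa_r=\frac{1+\alpha}{2}\Bigl(1-\frac1{Z_r}\Bigr),
\]
with $\kappa_r$ capped at $1$ in the first two rows. The second term is the risk of a passive learner that sees every label in the pool.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Setting & Recurrence ($Z_{-1}=Z_0=1$) & $\kappa_1,\dots,\kappa_4$ for $\alpha=1$\\
\midrule
Well-specified, worst class of given dimension & $Z_r=bZ_{r-1}+Z_{r-2}$ & $\frac23,\ \frac67,\ \frac{16}{17},\ \frac{40}{41}$\\[1mm]
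Every VC class with infinite star number & $Z_r=bZ_{r-1}+1$ & $\frac23,\ \frac67,\ \frac{14}{15},\ \frac{30}{31}$\\[1mm]
Every infinite class with finite star number & $Z_r=bZ_{r-1}+Z_{r-1}$ & $\frac23,\ \frac89,\ \frac{26}{27},\ \frac{80}{81}$\\
\bottomrule
\end{tabular}
\caption{Minimax exponents with $r$ batches.}\label{t:rates}
\end{table}

\begin{enumerate}
\item For well-specified classes we give an algorithm whose bound depends on $\cF$ only through its VC-subgraph dimension (Theorem~\ref{thm:reg}). It samples points whose predicted margin is small and points whose prediction has just moved. For $\alpha\le1$ it recovers the rate of \citet{gwz22} without $\Dim$, in $O(\log\log T)$ stages.
\item For arbitrary VC classes we give an algorithm that runs in polynomial time with an empirical risk minimization (ERM) oracle and attains the last two rows of the table (Theorem~\ref{thm:vc}). In particular, the sequential minimax rates of \citet{hy15} under Tsybakov noise are attainable from a pool of passive size. Those authors assumed an unlimited pool and left its necessary size open.
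\item We prove matching lower bounds for all three rows and all $r$ (Theorem~\ref{thm:lower}). This gives the number of stages needed to reach the limiting rate, including its leading constant (Corollary~\ref{co:stages}).
\end{enumerate}

\section{Preliminaries and Notation}\label{s:prel}

Pairs $(x,y)\in\mathcal X\times\{\pm1\}$ follow an unknown distribution. Write $f^*(x)=\P(y=1\mid x)$, $\eta=2f^*-1$ and $\mu=|\eta|$. We call $\mu(x)$ the \emph{margin} of $x$. The Bayes classifier is $h^*=\sgn\,\eta$, and the excess risk of a classifier $h$ is $\cE(h)=\E[\mu(x)\ind{h(x)\ne h^*(x)}]$. We assume the Tsybakov condition: for some $\alpha>0$ and $c\ge1$,
\begin{equation}\label{e:tsy}
\P(\mu(x)\le\gamma)\le c\gamma^\alpha\qquad\text{for all }\gamma>0 .
\end{equation}
The version used by \citet{gwz22}, restricted to $\gamma\le\epsilon_0$, implies \eqref{e:tsy} with $c=\epsilon_0^{-\alpha}$.

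An \emph{$(r,B,T)$-learner} sees the points $x_1,\dots,x_T$ of an i.i.d.\ sample $(x_i,y_i)_{i\le T}$. In each of $r$ stages it selects at most $B$ indices and then receives their labels. It finally outputs a classifier $\hat h$. Each index has a single label, so repeating a query is useless.

We consider two models. In the \emph{well-specified case}, $f^*$ belongs to a known class $\cF$ of $[0,1]$-valued functions. Its VC-subgraph dimension $V\ge1$ is the VC dimension of the sets $\{(x,\theta):f(x)\le\theta\}$, $f\in\cF$. In the \emph{VC case}, we only assume that $h^*$ agrees almost surely with a member of a known class $\cH$ of VC dimension $d\ge1$, and we identify it with that member. The \emph{star number} $s$ of $\cH$ \citep{hy15} is the supremum of the $m$ for which there are points $x_1,\dots,x_m$ and $h_0,\dots,h_m\in\cH$ such that, for $1\le i,j\le m$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It is finite for thresholds, and infinite for intervals and for halfspaces in the plane.

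With $b=2/\alpha$, define three nondecreasing sequences, each starting from $Z_{-1}=Z_0=1$:
\[
Z^\reg_r=bZ^\reg_{r-1}+Z^\reg_{r-2},\qquad Z^\vc_r=bZ^\vc_{r-1}+1,\qquad Z^\thr_r=(b+1)Z^\thr_{r-1}.
\]
Let $\kappa(Z)=\frac{1+\alpha}2(1-\frac1Z)$ and
\[
\kappa^\reg_r=\min\{1,\kappa(Z^\reg_r)\},\qquad \kappa^\vc_r=\min\{1,\kappa(Z^\vc_r)\},\qquad \kappa^\thr_r=\kappa(Z^\thr_r).
\]
For $r=1$ all three equal the passive exponent $\kappa_1=\frac{1+\alpha}{2+\alpha}$.

Throughout, $T\ge2$, $\delta\in(0,1/2]$, and $\lambda=C_0\log(rT/\delta)$ for a large absolute constant $C_0$. We write $A\lesssim A'$ if $A\le(r\lambda)^CA'$ for a constant $C$ that depends only on $\alpha$ and $c$. We identify pool points with their indices and set
\[
\mu_i=\mu(x_i),\qquad M(\gamma)=|\{i:\mu_i\le\gamma\}|,\qquad R(h)=\sum_{i=1}^T\mu_i\ind{h(x_i)\ne h^*(x_i)}.
\]
Measurability and the existence of least-squares minimizers are assumed. Our algorithms draw their batches at random, and halt with an arbitrary output if a batch exceeds $B$ or a feasible set becomes empty. We analyze them without this rule and show that it is unlikely to apply.

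\section{Related work}\label{s:related}

The sequential minimax rates under \eqref{e:tsy} are known \citep{cn08,hy15}. For a VC class the exponent is $\frac{1+\alpha}2$ if $s<\infty$, and $\min\{1,\frac{1+\alpha}2\}$ if $s=\infty$. The method of \citet{hy15} uses an unlimited pool to simulate repeated queries. \citet{kzjj21} obtain instance-dependent bounds from logarithmically many rounds of experimental design. For regression classes, the guarantees of \citet{gwz22}, \citet{zn22} and \citet{sssw23} depend on an eluder-type dimension or a disagreement coefficient.

The closest work on a fixed number of batches is by \citet{yc13}, who analyze a batched disagreement-based method. Since the disagreement coefficient is at most $s$, the upper bound with exponent $\kappa^\thr_r$ is essentially theirs. Recursions of the same kind arise in multistage estimation of a threshold \citep{mbm20,dfn24}. Disagreement-based bounds give no worst-case gain over passive learning when $s=\infty$. To our knowledge, the exponents $\kappa^\reg_r$ and $\kappa^\vc_r$, and the lower bounds for all infinite classes, are new. Doubly logarithmic numbers of batches are familiar from bandit problems \citep{prcs16,jm24}. In the setting of \citet{jm24}, not knowing $\alpha$ has a polynomial cost; here it costs at most logarithmic factors.

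Several ingredients have precedents. Sampling inversely to rank \citep{k23} and sampling where successive models differ \citep{h21} have both been used in deep active learning. Algorithm~\ref{a:vc} isolates regions on which the surviving hypotheses are far apart, an idea used by \citet{han25} in agnostic active learning and by \citet{hwx26} in passive learning under Tsybakov noise. It finds these regions with a linear program like that of \citet{zc14}. One of our lower bounds resembles the arguments for identifying a biased coin in few rounds \citep{aaak17}.

\section{The well-specified case}\label{s:reg}

Let $\cG=\{2f-1:f\in\cF\}$, so that $\eta\in\cG$. Algorithm~\ref{a:reg} keeps a sampling rate $\pi_k(i)$ for each pool point and only ever raises it. For $u>0$, let $\lceil u\rceil_2$ be the smaller of $1$ and the least integer power of two that is at least $u$.

\begin{algorithm}[h]
\DontPrintSemicolon
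\textbf{Input:} pool $x_1,\dots,x_T$, number of stages $r$, batch size $B$, confidence $\delta$\;
\textbf{Initialize:} $n=B/(r\lambda^2)$, and $\pi_1(i)=\lceil n/T\rceil_2$ for all $i$\;
\For{$k=1,\dots,r$}{
Put each unqueried point $i$ in the batch $Q_k$ independently with probability $\pi_k(i)$, and query $Q_k$\;
Let $m_k\in\cG$ minimize $\sum_{i\in Q_1\cup\dots\cup Q_k}(y_i-m(x_i))^2$\;
Let $\rank_k(i)$ be the position of $i$ when $\{j:\pi_k(j)=\pi_k(i)\}$ is sorted by increasing $|m_k(x_j)|$\;
Let $\displaystyle\move_k(i)=\frac{\pi_{k-1}(i)\,(m_k(x_i)-m_{k-1}(x_i))^2}{\sum_j\pi_{k-1}(j)\,(m_k(x_j)-m_{k-1}(x_j))^2}$\quad (zero if $k=1$ or the sum vanishes)\;
Set $\pi_{k+1}(i)=\bigl\lceil\max\{\pi_k(i),\ n/\rank_k(i),\ n\cdot\move_k(i)\}\bigr\rceil_2$\;
}
\textbf{Output:} $\hat h=\sgn\,m_r$\;
\caption{Batch active learning for well-specified classes.}\label{a:reg}
\end{algorithm}

The rank term is a soft form of margin sampling, with ties broken by index. The second term favors points at which the last batch changed the prediction. The algorithm uses no measure of diversity, and it accesses $\cF$ only through $r$ unweighted least-squares fits. It needs none of $\alpha$, $c$ and $V$.

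\subsection{Analysis}

\begin{theorem}\label{thm:reg}
Suppose that $f^*\in\cF$ and that \eqref{e:tsy} holds. For all $r$, $B$ and $T$, with probability at least $1-\delta$ the output of Algorithm~\ref{a:reg} satisfies
\[
\cE(\hat h)\lesssim\Bigl(\frac VB\Bigr)^{\kappa^\reg_r}+\Bigl(\frac VT\Bigr)^{\kappa_1}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Group the misclassified points by margin, and follow a typical point $i$ of a group of mass $p_r$. Write its rate in stage $k+1$ as $n/(Tp_k)$, and let $\tau\approx V/B$. The rank of $i$ after stage $k$ is at least $Tp_k$. By \eqref{e:tsy}, its predicted margin is then at least about $p_k^{1/\alpha}$, up to estimation error. By the end, this prediction has fallen to within estimation error of zero. But it moves by at most about $\sqrt{\tau p_{j-1}/p_{j+1}}$ between stages $j$ and $j+1$, or else the rate of $i$ would have been raised further. Hence
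\[
p_k^{\,b}\le\tau\max_{k\le j<r}\ p_{j-1}/p_{j+1}.
\]
The group contributes about $\sqrt{\tau p_{r-1}p_r}$ to the risk, and these constraints bound that by $\tau^{\kappa^\reg_r}$. The full proof is in Appendix~\ref{sa:reg}.
\end{proof}

For $\alpha\le1$ we have $Z^\reg_r\ge2^r$. So $O(\log\log T)$ stages and $\tilde O(V^{\frac\alpha{\alpha+2}}T^{\frac2{\alpha+2}})$ labels give the full-pool rate $\tilde O((V/T)^{\kappa_1})$. This is the guarantee of \citet[Theorem~6.1]{gwz22} with $\Dim$ removed. For logistic models on $\mathbb R^d$ we have $V\le d$, so this bound has neither their extra factor $d$ nor any dependence on the norm of the parameter, although the least-squares problem is then not convex. For $\alpha>1$ the bound stops improving at $V/B$, and Theorem~\ref{thm:lower} shows that any bound in terms of $V$ alone must stop there.

\subsection{Classes of small eluder-type dimension}

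Following \citet{gwz22}, let
\[
D^2(x,Q)=\sup_{f,g\in\cF}\frac{(f(x)-g(x))^2}{1+\sum_{i\in Q}(f(x_i)-g(x_i))^2}.
\]
Let $\Dim$ be the largest value of $\sum_tD^2(x_t,\{1,\dots,t-1\})$ over all orderings of the pool. Since $D\le1$, this is at most their dimension.

\begin{proposition}\label{p:one}
Choose $B\le T$ points greedily, each maximizing $D(\cdot,Q)$ given the set $Q$ chosen so far. Query them in one batch, and let $\hat h$ be the sign of the least-squares fit in $\cG$. Under the assumptions of Theorem~\ref{thm:reg}, with probability at least $1-\delta$,
\[
\cE(\hat h)\lesssim(V\cdot\Dim/B)^{\frac{1+\alpha}2}+(V/T)^{\kappa_1}.
\]
\end{proposition}

So a small $\Dim$ yields the exponent $\frac{1+\alpha}2$ without any interaction. The cost of batching appears only when that assumption is dropped.

\section{The VC case}\label{s:vc}

Without a model for $f^*$, the margin of a point cannot be estimated. Algorithm~\ref{a:vc} instead sorts the pool into layers $A_{-1},A_0,\dots,A_J$, so that every surviving hypothesis differs from $h^*$ on at most $r2^j$ points of $A_j$. A test on $A_j$ forces these differences to lie mostly on points of small margin. The algorithm cannot see those points. However, their existence guarantees that a linear program finds an equally small set to keep in $A_j$, and the rest moves down one layer.

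To make the steps efficient we work in the convex hull $\cW_0\subseteq[-1,1]^T$ of the labelings $(h(x_1),\dots,h(x_T))$, $h\in\cH$. For $v\in\cW_0$ let $\ell_Q(v)=\sum_{i\in Q}(1-y_iv_i)/2$. A \emph{weighted ERM oracle} returns an $h\in\cH$ maximizing $\sum_ia_ih(x_i)$ for given rational $a_1,\dots,a_T$.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input:} pool $x_1,\dots,x_T$, number of stages $r$, batch size $B$, confidence $\delta$, dimension $d$\;
\textbf{Initialize:} $J=\lceil\log_2T\rceil$, $n=\frac B{2(J+1)}$, $K=d\lambda$, $\cW=\cW_0$, $S=\emptyset$, $A_J=\{1,\dots,T\}$, other layers empty\;
\For{$k=1,\dots,r$}{
For each $j=0,\dots,J$, draw $Q_{k,j}\subseteq A_j\cup\dots\cup A_J$ by keeping each point independently with probability $\pi_{k,j}=\min\{1,n/|A_j\cup\dots\cup A_J|\}$\;
Query the unknown labels in $\bigcup_jQ_{k,j}$ as one batch\;
\For{$j=J,J-1,\dots,0$}{
Let $Q=Q_{k,j}\cap A_j$ and $\theta=2\max\{K,\sqrt{K\pi_{k,j}r2^j}\}$\;
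\emph{Test:} add to $\cW$ the constraint $\ell_Q(v)\le\lceil\min_{v'\in\cW}\ell_Q(v')+\theta\rceil$\;
\emph{Fix:} for all $i$ and $\omega=\pm1$ such that no $v\in\cW$ has $v_i=\omega$, add the constraint $v_i=-\omega$\;
\emph{Split:} pick $v^\circ\in\cW$, let $\sigma_i=\sgn\,v^\circ_i$, and find $u\in[0,1]^{A_j}$ minimizing $\sum_iu_i$ subject to
\[\textstyle\sum_{i\in A_j}(1-u_i)(1-\sigma_iv_i)/2\le2^j/8\quad\text{for all }v\in\cW\]
Let $U_{k,j}=\{i\in A_j:u_i>1/2\}$\;
Move $Q$ from $A_j$ to $S$, and then move $A_j\setminus U_{k,j}$ to $A_{j-1}$\;
}
}
Let $\hat v$ minimize $\ell_S$ over $\cW$, and write it as a convex combination $\sum_la_lh_l$ of labelings by $h_l\in\cH$\;
\textbf{Output:} $\hat h(x)=\sgn\sum_la_lh_l(x)$\;
\caption{Batch active learning for VC classes.}\label{a:vc}
\end{algorithm}

The set $S$ holds the points whose labels have been used in a test. Removing them from the layers keeps later tests unbiased.

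\subsection{Analysis}

\begin{theorem}\label{thm:vc}
Suppose that $h^*\in\cH$ and that \eqref{e:tsy} holds. For all $r$, $B$ and $T$, with probability at least $1-\delta$ the output of Algorithm~\ref{a:vc} satisfies
\[
\cE(\hat h)\lesssim\min\Bigl\{\Bigl(\frac dB\Bigr)^{\kappa^\vc_r},\ \Bigl(\frac{sd}B\Bigr)^{\kappa^\thr_r}\Bigr\}+\Bigl(\frac dT\Bigr)^{\kappa_1}.
\]
The algorithm runs in polynomial time given a weighted ERM oracle.
\end{theorem}

\begin{proof}[Proof sketch]
Fix a layer $j$. Let $w=2^j/T$, let $\tau\approx d/B$, and let $p_k$ be the fraction of the pool in layers $j$ and above after stage $k$. The test in stage $k$ confines most errors to points of margin below $\gamma_k\approx\sqrt{\tau p_{k-1}/w}$. The linear program keeps at most twice as many points as have such a margin, so $p_k\lesssim\gamma_k^\alpha$. This is the recursion $p_k^{\,b}w\lesssim\tau p_{k-1}$, which gives $\kappa^\vc_r$. If $s<\infty$, a layer $j'$ also keeps at most about $s2^{j'}$ points, which gives $\kappa^\thr_r$. The full proof is in Appendix~\ref{sa:vc}.
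\end{proof}

With $O(\log\log(1/\epsilon))$ stages, Theorem~\ref{thm:vc} reaches excess risk $\epsilon$ from
\[
\tilde O\bigl(d\,\epsilon^{-\max\{1,\,2/(1+\alpha)\}}\bigr)\ \text{labels}\qquad\text{and}\qquad\tilde O\bigl(d\,\epsilon^{-(2+\alpha)/(1+\alpha)}\bigr)\ \text{unlabeled points}.
\]
The first quantity is the sequential bound of \citet{hy15} when $\alpha\le1$ or $s=\infty$. The second is the passive sample complexity. When $\alpha>1$ and $s<\infty$, the theorem matches their dependence on $\epsilon$, with a worse dependence on $s$ and $d$.

\section{Lower bounds}\label{s:lower}

Let $\Opt(\cF)$ be the infimum, over $(r,B,T)$-learners, of the worst expected excess risk over distributions that satisfy \eqref{e:tsy} and $f^*\in\cF$. Define $\Opt(\cH)$ in the same way with the condition $h^*\in\cH$. The learners may be randomized and improper, and may know $\alpha$ and $c$.

\begin{theorem}\label{thm:lower}
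For each $\alpha>0$ there is a constant $C$ such that the following hold for all $c\ge1$, $r$, $B$ and $T$.
\begin{enumerate}
\item[(a)] For each $V$ there is a class $\cF$ of VC-subgraph dimension at most $V$, depending only on $\alpha$ and $V$, such that for $B,T\ge V$,
\[\Opt(\cF)\ge(2r)^{-C}\bigl[(V/B)^{\kappa^\reg_r}+(V/T)^{\kappa_1}\bigr].\]
\item[(b)] Every class $\cH$ with $s=\infty$ has $\Opt(\cH)\ge(2r)^{-C}[B^{-\kappa^\vc_r}+T^{-\kappa_1}]$. For affine halfspaces in $\mathbb R^{2d}$ and $B,T\ge d$, the same holds with $B/d$ and $T/d$ in place of $B$ and $T$.
\item[(c)] Every infinite class $\cH$ with $s<\infty$ has $\Opt(\cH)\ge(2r)^{-C}[B^{-\kappa^\thr_r}+T^{-\kappa_1}]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We hide a point of unknown sign inside nested random sets of masses $p_1\ge\dots\ge p_r$, with margin about $p_k^{1/\alpha}$ at depth $k$. In stage $k$ the learner can do no better than spread its queries over a set of mass $p_{k-1}$. The three recurrences differ in what must then escape detection. In (a) it is the set at depth $k+1$. In (b) the sets have no structure, so only the hidden point itself must escape. In (c) the signs of the labels reveal where each set lies, so the set at depth $k$ must escape. The full proof is in Appendix~\ref{sa:lower}.
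\end{proof}

Theorems~\ref{thm:reg} and~\ref{thm:vc} with $\delta=1/T$ match these bounds, which establishes Table~\ref{t:rates}. Taking $B=N$ shows that the lower bounds also cover learners that divide a budget of $N$ labels adaptively among $r$ stages.

\subsection{The number of stages}

Let $\kappa_\infty=\lim_r\kappa_r$. This is $\min\{1,\frac{1+\alpha}2\}$ in the first two rows of Table~\ref{t:rates} and $\frac{1+\alpha}2$ in the third.

\begin{corollary}\label{co:stages}
Fix $\alpha$, $c$, and a class of finite dimension as in part (a), (b) or (c) of Theorem~\ref{thm:lower}. Let $T\ge N^{1+\alpha/2}$. Consider the number of stages needed for risk $N^{-\kappa_\infty}(\log N)^{O(1)}$ with $N$ labels, as $N\to\infty$.
\begin{enumerate}
\item In cases (a) and (b) with $\alpha\le1$, and in case (c) with any $\alpha$, it is $(1+o(1))\log\log N/\log\varphi$, where $\varphi$ equals $\frac{1+\sqrt{1+\alpha^2}}\alpha$, $\frac2\alpha$ and $1+\frac2\alpha$, respectively.
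\item In cases (a) and (b) with $\alpha>1$, it is the least $r$ with $Z_r\ge\frac{\alpha+1}{\alpha-1}$. This equals $2$ exactly when $\alpha\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the upper bounds with $B=\lfloor N/r\rfloor$ on $\lceil N^{1+\alpha/2}\rceil$ pool points, and the lower bounds with $B=N$. For $r=O(\log\log N)$ the optimal risk is then $N^{-\kappa_r}$ up to powers of $\log N$. In the first part, $\kappa_\infty-\kappa_r=\frac{1+\alpha}{2Z_r}$ and $Z_r=\Theta(\varphi^r)$. The target is met exactly when $Z_r=\Omega(\log N/\log\log N)$. In the second part, $\kappa(Z)\ge1$ is equivalent to $Z\ge\frac{\alpha+1}{\alpha-1}=\frac{2+b}{2-b}$. This fails for $Z_1=1+b$, and it holds for $Z_2=1+b+b^2$ exactly when $b\le1$. For $1<b<2$ it holds eventually, since $Z_r\to\infty$.
\end{proof}

\section{Conclusions and open questions}\label{s:conclusions}

We have found the minimax exponent of batch active learning under Tsybakov noise for every number of batches. The result covers each infinite VC class, and the worst well-specified class of each dimension. The batch size and the pool size enter the rate through separate terms, and the optimal algorithms need no knowledge of the noise.

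Three questions remain. We have not optimized the logarithmic factors. When $s$ is finite, we determine the exponent of $B$ but not the optimal joint dependence on $s$ and $d$. Finally, a particular regression class can be easier than the worst case, as Proposition~\ref{p:one} shows, and we do not know which intermediate exponents occur.

\appendix

\section{Proofs for Section~\ref{s:reg}}\label{sa:reg}

We may assume $V\le T$, since otherwise the bounds are trivial. Let $e_k(i)=m_k(x_i)-\eta(x_i)$ and, in this appendix, $K=64V\lambda$.

\begin{lemma}\label{l:ls}
Let the rates $\pi_k$ be chosen from the pool and the earlier stages by any rule. With probability at least $1-\delta/4$, we have $\sum_{i=1}^T\pi_k(i)e_k(i)^2\le K$ for all $k\le r$.
\end{lemma}

\begin{proof}
Condition on the pool. On $T$ points, $\cF$ contains an $\epsilon$-cover in the maximum norm of size at most $(eT/(V\epsilon))^V$ \citep[Lemma~D.3]{gwz22}. So $\cG$ contains a $(1/T)$-cover $\cG_0$ with $\log|\cG_0|\le V\lambda$.

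Fix $g\in\cG_0$. Let $e_i=g(x_i)-\eta(x_i)$ and
\[
\Delta_i=(y_i-g(x_i))^2-(y_i-\eta(x_i))^2=e_i^2-2e_i(y_i-\eta(x_i)).
\]
By Hoeffding's lemma and $|e_i|\le2$,
\[
\E\exp(e_i^2/16-\Delta_i/4)\le\exp(-e_i^2/16)\le1-e_i^2/20 .
\]
Given the past, the unqueried labels are independent and have their original laws. Write $Q_{\le k}=Q_1\cup\dots\cup Q_k$. Since $1-\pi e_i^2/20\le\exp(-\pi e_i^2/20)$, the variables
\[
\Phi_k=\exp\Bigl(\sum_{i\in Q_{\le k}}\Bigl(\frac{e_i^2}{16}-\frac{\Delta_i}4\Bigr)+\sum_{l\le k}\ \sum_{i\notin Q_{\le l-1}}\frac{\pi_l(i)e_i^2}{20}\Bigr)
\]
form a supermartingale with $\Phi_0=1$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ we have $\log\Phi_k\le2V\lambda$ for all $k$ and all $g\in\cG_0$.

A point queried before stage $k$ contributes $e_i^2/16$ to the first sum. Any other point contributes at least $\pi_k(i)e_i^2/20$ to the second. Therefore
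\[
\sum_i\pi_k(i)e_i^2\le40V\lambda+5\sum_{i\in Q_{\le k}}\Delta_i .
\]
Take $g$ within $1/T$ of $m_k$. Replacing $m_k$ by $g$ changes each square by at most $4/T$. Since $m_k$ fits at least as well as $\eta$, we get $\sum_{i\in Q_{\le k}}\Delta_i\le4$. Hence $\sum_i\pi_k(i)e_k(i)^2\le40V\lambda+24\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\tau_0=K/n\lesssim V/B$. We may assume $\tau_0\le1$, and hence $n\ge4\lambda$.

\emph{Batch sizes.} The rates take at most $1+\log_2T$ values. Among the points that share a value, the reciprocal ranks sum to at most $1+\log T$. Also $\sum_i\move_k(i)\le1$. As $\pi_k(i)$ is already a power of two,
\[
\sum_i\pi_{k+1}(i)\le\sum_i\pi_k(i)+2n\bigl[(1+\log_2T)(1+\log T)+1\bigr].
\]
Since $\sum_i\pi_1(i)\le2n$, we get $\sum_i\pi_k(i)\le nr\lambda^2/2=B/2$ for all $k\le r$. By Chernoff's bound, some batch exceeds $B$ with probability at most $re^{-B/6}\le\delta/4$.

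\emph{Reduction to one point.} The class $\{\sgn\,g:g\in\cG\}$ has VC dimension at most $V$. Assume the events of Lemmas~\ref{l:ls} and~\ref{l:pool}. It then suffices to bound $R(\hat h)/T$. Points with $\mu_i\le1/T$ contribute at most $1$ to $R(\hat h)$. The other misclassified points fall into at most $\lambda$ groups of the form
\[
E=\{i:\ \hat h(x_i)\ne h^*(x_i),\ \gamma<\mu_i\le2\gamma\}.
\]
Fix a group and let $w=|E|/T$. We must bound $\gamma w$. If $Tw\le2\lambda$ we are done. Otherwise $Tw\le M(2\gamma)$ and Lemma~\ref{l:pool} give
\begin{equation}\label{e:w}
w\le4c(2\gamma)^\alpha .
\end{equation}
By Lemma~\ref{l:ls}, some $i\in E$ has
\[
\pi_r(i)e_r(i)^2+\pi_{r-1}(i)e_{r-1}(i)^2\le2K/(Tw),
\]
where terms involving $e_{r-1}$ are omitted, here and below, if $r=1$. Fix this $i$. It is misclassified, so $\gamma<\mu_i\le|e_r(i)|$.

If $\pi_r(i)=1$, then $\gamma^2w\le2K/T$. Together with \eqref{e:w}, the identity
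\begin{equation}\label{e:passive}
\gamma w=(\gamma^2w)^{\kappa_1}\,(w/\gamma^\alpha)^{1/(2+\alpha)}
\end{equation}
gives $\gamma w\lesssim(V/T)^{\kappa_1}$.

So suppose $\pi_r(i)<1$. Then none of $\pi_1(i),\dots,\pi_r(i)$ was capped. Put $p_k=n/(T\pi_{k+1}(i))$ for $0\le k<r$, and $p_r=w$. We have $1\ge p_0\ge\dots\ge p_{r-1}>n/T$ and
\begin{equation}\label{e:last}
\gamma^2\le e_r(i)^2\le2\tau_0\,p_{r-1}/p_r,\qquad e_{r-1}(i)^2\le2\tau_0\,p_{r-2}/p_r .
\end{equation}
If $p_r>p_{r-1}$, then $\gamma^2\le2\tau_0$, and \eqref{e:w} gives $\gamma w\lesssim\tau_0^{(1+\alpha)/2}$, which suffices. Assume from now on that $p_r\le p_{r-1}$.

\emph{The rank term.} Let $1\le k<r$. The update rule gives $\rank_k(i)\ge Tp_k$. So at least $Tp_k$ points $j$ have $\pi_k(j)=n/(Tp_{k-1})$ and $|m_k(x_j)|\le|m_k(x_i)|$. By Lemma~\ref{l:ls}, at most $Tp_k/2$ of them have $e_k(j)^2>2\tau_0p_{k-1}/p_k$. Hence
\[
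M(t_k)\ge Tp_k/2,\qquad\text{where }\ t_k=|m_k(x_i)|+\sqrt{2\tau_0\,p_{k-1}/p_k}.
\]
Since $Tp_k\ge n\ge4\lambda$, Lemma~\ref{l:pool} yields
\begin{equation}\label{e:rank}
p_k\le8c\,t_k^\alpha .
\end{equation}

\emph{The movement term.} The rates are nondecreasing in $k$, so Lemma~\ref{l:ls} bounds the denominator of every $\move_k$ by $4K$. For $1\le j\le r-2$, the inequality $\pi_{j+2}(i)\ge n\cdot\move_{j+1}(i)$ therefore gives
\[
|m_{j+1}(x_i)-m_j(x_i)|\le2\sqrt{\tau_0\,p_{j-1}/p_{j+1}}.
\]
For $r\ge2$, \eqref{e:last} also gives
\[
|m_{r-1}(x_i)|\le\mu_i+|e_{r-1}(i)|\le|e_r(i)|+|e_{r-1}(i)|\le3\sqrt{\tau_0\,p_{r-2}/p_r}.
\]
Let $\rho_k=\max_{k\le j<r}p_{j-1}/p_{j+1}$, and note that $\rho_k\ge p_{k-1}/p_k$. Summing the last two displays gives $t_k\le3r\sqrt{\tau_0\rho_k}$.

\emph{Conclusion.} Let $\tau=C_1r^2\tau_0$, with $C_1$ large in terms of $\alpha$ and $c$. Then \eqref{e:rank} gives $p_k^{\,b}\le\tau\rho_k$ for $1\le k<r$. Also \eqref{e:w} and \eqref{e:last} give $p_r^{\,b+1}\le\tau p_{r-1}$ and $\gamma w\le\sqrt{\tau p_{r-1}p_r}$. If $\tau>1$ the theorem is trivial. Otherwise Lemma~\ref{l:rec}(a) gives $\gamma w\le\tau^{\kappa^\reg_r}\lesssim(V/B)^{\kappa^\reg_r}$.
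\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:one}]
The $B$ greedy values of $D^2$ sum to at most $\Dim$, and $D(x,Q)$ does not increase as $Q$ grows. So every unqueried point has $D^2(x_i,Q)\le\Dim/B$ for the final $Q$. Lemma~\ref{l:ls}, with $\pi_1$ the indicator of $Q$, gives $\sum_{i\in Q}e_1(i)^2\le K$. Hence $e_1(i)^2\le\gamma^2:=(K+4)\Dim/B$ for $i\notin Q$.

A misclassified point has $\mu_i\le|e_1(i)|$. So the unqueried points contribute at most $\min\{1,\gamma\}M(\gamma)$ to $R(\hat h)$. The queried points contribute at most $tM(t)+K/t$ for any $t>0$. Take $t=(K/T)^{1/(2+\alpha)}$ and apply Lemma~\ref{l:pool}.
\end{proof}

\section{Proofs for Section~\ref{s:vc}}\label{sa:vc}

We may assume $d\le B$, $K=d\lambda\le T$ and $n\ge4\lambda(J+1)$, since otherwise the bound is trivial. Identify $h^*$ with its labeling of the pool. For $v\in\cW_0$ and a set $A$ of indices, let
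\[
z_i(v)=\frac{1-h^*_iv_i}2=\frac{|v_i-h^*_i|}2,\qquad z(v;A)=\sum_{i\in A}z_i(v),\qquad R(v;A)=\sum_{i\in A}\mu_iz_i(v).
\]
These functions are affine in $v$, and $\ell_Q(v)-\ell_Q(h^*)=\sum_{i\in Q}y_ih^*_iz_i(v)$. \emph{Step $(k,j)$} means iteration $j$ of the inner loop in stage $k$.

\begin{lemma}\label{l:conc}
With probability at least $1-\delta/4$, the following hold for all $v\in\cW_0$.
\begin{enumerate}
\item[(i)] At the start of each step $(k,j)$, with $\pi=\pi_{k,j}$ and $t=\min\{1,\sqrt{K/(\pi r2^j)}\}$,
\[|\ell_Q(v)-\ell_Q(h^*)-\pi R(v;A_j)|\le t\pi\,z(v;A_j)+K/t .\]
\item[(ii)] For the final set $S$ and $t_0=(K/T)^{1/(2+\alpha)}$,
\[\ell_S(v)-\ell_S(h^*)\ge R(v;S)-t_0\,z(v;S)-K/t_0 .\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the pool. By affinity it suffices to treat the at most $(T+1)^d$ labelings given by $\cH$, for which $z_i\in\{0,1\}$.

The state before step $(k,j)$ depends only on the sets $Q$ of earlier steps and on their labels, and all those points are in $S$. Points only move downward, so each point now in $A_j$ was eligible for $Q_{k,j}$. Thus, given the earlier steps, $Q$ contains each point of $A_j$ independently with probability $\pi$, and the labels in $A_j$ are independent with their original laws.

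The variable $X_i=\ind{i\in Q}y_ih^*_iz_i$ has $|X_i|\le1$, mean $\pi\mu_iz_i$ and second moment $\pi z_i$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E\exp(\pm t(X_i-\E X_i))\le\exp(t^2\pi z_i)$. So (i) fails for a given step and labeling with probability at most $2e^{-K}$.

For (ii), each label is unused until it enters $S$. By Hoeffding's lemma, $\exp\sum_{i\in S}z_i[t_0(\mu_i-y_ih^*_i)-t_0^2]$ is therefore a supermartingale over the steps. So (ii) fails for a given labeling with probability at most $e^{-K}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{l:step}
Assume the event of Lemma~\ref{l:conc}. At all times $h^*\in\cW$, and $z(v;A_j)\le r2^j$ for all $v\in\cW$ and $j\ge-1$. Moreover, with $\gamma_{k,j}=288\sqrt{rK/(\pi_{k,j}2^j)}$:
\begin{enumerate}
\item[(a)] $R(v;U_{k,j})\le r\gamma_{k,j}2^j$ for all $v$ that remain in $\cW$ after step $(k,j)$;
\item[(b)] $|U_{k,j}|\le2M(\gamma_{k,j})$, and $U_{k,j}=\emptyset$ if $M(\gamma_{k,j})\le2^j/48$;
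\item[(c)] $|U_{k,j}|\le2sr2^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction over the steps. The invariants hold initially because $T\le2^J$. Consider step $(k,j)$, drop the subscripts, and let $A$ be the layer $A_j$ at its start.

\emph{Test and Fix.} By the invariant, the right side of Lemma~\ref{l:conc}(i) is at most $\theta$ on $\cW$. So $\ell_Q(v)\ge\ell_Q(h^*)-\theta$ on $\cW$, and $h^*$ passes the test. As a sign vector in $\cW$, it also satisfies the constraints added by Fix. Any surviving $v$ has $\ell_Q(v)\le\ell_Q(h^*)+2\theta$, and hence $\pi R(v;A)\le3\theta$.

If $\gamma\le1$, then $\theta=2\sqrt{K\pi r2^j}$, so $R(v;A)\le\gamma2^j/48$. If $\gamma>1$, then $R(v;A)\le z(v;A)\le r2^j$. This proves (a). In both cases,
\begin{equation}\label{e:high}
z(v;\{i\in A:\mu_i>\gamma\})\le2^j/48\qquad\text{for all }v\in\cW .
\end{equation}

\emph{Split.} Outside $U$ we have $1-u_i\ge1/2$. So $\sum_{i\in A\setminus U}|v_i-\sigma_i|/2\le2^j/4$ for every $v\in\cW$, including $h^*$. By the triangle inequality, $z(v;A\setminus U)\le2^{j-1}$. Layer $j-1$ receives one such set per stage, and $\cW$ only shrinks. This preserves the invariant.

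Call $U_0\subseteq A$ a \emph{cover} if $z(v;A\setminus U_0)\le2^j/24$ for all $v\in\cW$. Since $|v_i-\sigma_i|/2\le z_i(v)+2z_i(v^\circ)$, the indicator of a cover is feasible for the linear program. Hence $|U|\le2\sum_iu_i\le2|U_0|$ for every cover $U_0$. By \eqref{e:high}, the set $\{i\in A:\mu_i\le\gamma\}$ is a cover. If $M(\gamma)\le2^j/48$, so is the empty set. This proves (b).

For (c), consider those sets $\{i\in A:h(x_i)\ne h^*_i\}$, $h\in\cH$, that have at most $r2^j$ elements. Let $U_0$ be their union. In a minimal subfamily with this union, each set has a point lying in no other. These points form a star centered at $h^*$, so $|U_0|\le sr2^j$.

Suppose that $i\in A$ and that some $v\in\cW$ has $v_i=-h^*_i$. Then $v$ is a mixture of labelings that all differ from $h^*$ at $i$. As $z(v;A)\le r2^j$, one of them differs from $h^*$ on at most $r2^j$ points of $A$, so $i\in U_0$. Consequently Fix forces $v_i=h^*_i$ on $A\setminus U_0$, and $U_0$ is a cover.
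\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Given the earlier stages, $\sum_j|Q_{k,j}|$ is a sum of independent indicators with mean at most $B/2$. So some batch exceeds $B$ with probability at most $re^{-B/6}\le\delta/4$. Assume the events of Lemmas~\ref{l:conc} and~\ref{l:pool}. Wherever $\hat h\ne h^*$, hypotheses of total weight at least $1/2$ differ from $h^*$. Therefore
\[
\cE(\hat h)\le2\sum_la_l\,\cE(h_l)\le\frac4T\Bigl(R(\hat v;S)+\sum_{j=-1}^JR(\hat v;A_j)\Bigr)+\frac{2d\lambda}T,
\]
where $S$ and the layers are the final ones. We bound each term.

Since $\ell_S(\hat v)\le\ell_S(h^*)$, Lemma~\ref{l:conc}(ii) gives
\[
R(\hat v;S)\le t_0\,z(\hat v;S)+K/t_0\le t_0M(2t_0)+R(\hat v;S)/2+K/t_0 .
\]
So $R(\hat v;S)/T\lesssim(d/T)^{\kappa_1}$. A layer with $2^j\le96\lambda$, including $A_{-1}$, has $R(\hat v;A_j)\le r2^j\lesssim1$.

Now fix a nonempty layer with $2^j>96\lambda$. Let $w=2^j/T$ and $\gamma=\gamma_{r,j}$. Since $A_j\subseteq U_{r,j}$, Lemma~\ref{l:step} gives $R(\hat v;A_j)/T\le r\gamma w$ and $2^j<48M(\gamma)$. By Lemma~\ref{l:pool}, the latter implies $w\le192c\gamma^\alpha$. It remains to bound $\gamma w$. If $\pi_{r,j}=1$, then $\gamma^2w\lesssim d/T$, and \eqref{e:passive} gives $\gamma w\lesssim(d/T)^{\kappa_1}$.

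Suppose $\pi_{r,j}<1$. For $0\le k<r$, let $Tp_k$ be the size of $A_j\cup\dots\cup A_J$ after stage $k$, and put $p_r=w$. Then $1=p_0\ge\dots\ge p_{r-1}>n/T$. For $j'\ge j$ and $k\le r$ we have $\pi_{k,j'}\ge n/(Tp_{k-1})$. Hence
\begin{equation}\label{e:gam}
\gamma_{k,j'}^2\le\tau_0\,p_{k-1}/w',\qquad\text{where }\ w'=2^{j'}/T\ \text{ and }\ \tau_0=288^2rK/n\lesssim d/B .
\end{equation}
If $p_r>p_{r-1}$, then $\gamma^2\le\tau_0$ and $\gamma w\lesssim(d/B)^{(1+\alpha)/2}$, which suffices. So assume $p_r\le p_{r-1}$.

For $1\le k<r$, some $j'\ge j$ has $|U_{k,j'}|\ge Tp_k/(J+1)\ge4\lambda$. Lemmas~\ref{l:step}(b) and~\ref{l:pool} then give $p_k\le8c(J+1)\gamma_{k,j'}^\alpha$. With \eqref{e:gam}, this becomes
\[
p_k^{\,b}\,w'\le\tau p_{k-1},\qquad\text{where }\ \tau=(192c(J+1))^b\,\tau_0\lesssim d/B .
\]
Also $w\le192c\gamma^\alpha$ and \eqref{e:gam} give $p_r^{\,b+1}\le\tau p_{r-1}$ and $\gamma w\le\sqrt{\tau p_{r-1}p_r}$.

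Since $w'\ge p_r$, Lemma~\ref{l:rec}(b) gives $\gamma w\le\tau^{\kappa^\vc_r}$. If $s<\infty$, Lemma~\ref{l:step}(c) also gives $w'\ge p_k/(2sr(J+1))$. Then Lemma~\ref{l:rec}(c) applies with $\tau'=2sr(J+1)\tau\lesssim sd/B$ and gives $\gamma w\le(\tau')^{\kappa^\thr_r}$. If $\tau$ or $\tau'$ exceeds $1$, the corresponding bound of the theorem is trivial.

\emph{Running time.} Consider rational polytopes whose vertices, or whose defining inequalities, have polynomial encoding length. For these, linear optimization and separation are equivalent in oracle-polynomial time, and either one allows a point of the polytope to be written as a convex combination of vertices \citep[Theorems~6.4.9 and~6.5.11]{gls88}.

The ERM oracle optimizes over $\cW_0$. Each $\cW$ is $\cW_0$ cut by polynomially many explicit constraints with small coefficients, so we can separate, and hence optimize, over $\cW$. This implements Test, Fix and the choice of $\hat v$. The program in Split has one inequality per vertex of $\cW$, and separating for it is a linear optimization over $\cW$. Finally, we decompose $\hat v$ into vertices of $\cW_0$, and one oracle call turns each vertex into a hypothesis.
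\end{proof}

\section{Proofs for Section~\ref{s:lower}}\label{sa:lower}

A \emph{prior} consists of a finite set $\Omega$, a fixed marginal on it, and a random function $\eta:\Omega\to[-1,1]$. A \emph{query learner} knows the prior. In each of $r$ stages it asks for at most $B$ labels at points of its choice. Repetitions are allowed and receive independent answers. A query learner can simulate any $(r,B,T)$-learner by drawing the pool itself. Call a prior \emph{$(B,\epsilon)$-hard} if every query learner has excess risk at least $\epsilon$ with probability at least $1/4$. We use three reductions.

\emph{The noise constant.} Suppose that a $(B,\epsilon)$-hard prior always satisfies \eqref{e:tsy} with constant $c_0\ge1$. Add an extra point with $\eta=1$ and mass $1-1/c_0$, and rescale the other masses. The new prior satisfies \eqref{e:tsy} with $c=1$ and is $(B,\epsilon/c_0)$-hard.

\emph{Products.} Take $V$ independent copies of a $(\lceil8rB/V\rceil,\epsilon)$-hard prior on disjoint sets, each of mass $1/V$. This preserves \eqref{e:tsy}. We claim that a learner with batch size $B$ has expected excess risk at least $\epsilon/8$ on the product.

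To see this, place a single instance at a uniformly random position and simulate the other copies. The position is independent of the learner's transcript, so it receives at most $B/V$ queries per stage in expectation. Abort if it would receive more than $8rB/V$ in some stage. This has probability at most $1/8$. By hardness, the original learner has excess risk at least $\epsilon$ on the random copy with probability at least $1/8$. Its total excess risk is the average over the copies, which proves the claim.

\emph{The pool term.} Every $(r,B,T)$-learner can be simulated with one batch of $T$ labels. So the terms in $T$ follow from the terms in $B$ by taking $r=1$ and $B=T$.

\medskip
We now choose the scales. Let $Z$ be one of the three sequences, and let $\tau\in(0,1)$. For $0\le k\le r$, let $p_k$ be the largest power of two not exceeding $\tau^{\frac\alpha2(1-Z_{r-k}/Z_r)}$, and let $\gamma_k=p_k^{1/\alpha}/2$. Then $1=p_0\ge\dots\ge p_r$. Put $p_{r+1}=p_r$, and define
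\[
q_k=p_{k+1}\ \text{ for }Z^\reg,\qquad q_k=p_r\ \text{ for }Z^\vc,\qquad q_k=p_k\ \text{ for }Z^\thr .
\]
Before rounding, the recurrence for $Z$ says exactly that $p_k^{\,b}q_k=\tau p_{k-1}$. After rounding,
\begin{equation}\label{e:scales}
\gamma_k^2\,q_k\le\tau p_{k-1}\quad(1\le k\le r),\qquad\gamma_rp_r\ge2^{-2-1/\alpha}\,\tau^{\kappa(Z_r)} .
\end{equation}
In the next two lemmas, $\Omega=\{1,\dots,1/p_r\}$ has the uniform marginal and $\omega$ is an independent uniform sign. Two labels with means $a,a'\in[-\frac12,\frac12]$ have Kullback--Leibler divergence at most $(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$.

Let $I_0=\Omega$. For $1\le k\le r$, cut $I_{k-1}$ into intervals of mass $p_k$ and let $I_k$ be a uniformly random one. Thus $I_r$ is a single point. The \emph{nested prior} uses $Z^\reg$ and sets $\eta=\gamma_k$ on $I_k\setminus I_{k+1}$ for $0\le k<r$, and $\eta=\omega\gamma_r$ on $I_r$. The \emph{threshold prior} uses $Z^\thr$ and is defined in the same way, except that $\eta=-\gamma_k$ on the part of $I_k$ to the left of $I_{k+1}$.

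\begin{lemma}\label{l:nested}
With $\tau=1/(48rB)$, the nested and threshold priors are $(B,\gamma_rp_r)$-hard and satisfy \eqref{e:tsy} with constant $2^\alpha$.
\end{lemma}

\begin{proof}
The set $\{\mu\le\gamma\}$ is either empty or equal to some $I_k$ with $\gamma_k\le\gamma$. Its mass is then $p_k\le(2\gamma)^\alpha$.

For $1\le k\le r$, let $\eta_k$ agree with $\eta$ outside $I_k$. On $I_k$, let it equal $\gamma_k$ for the nested prior and $0$ for the threshold prior. Then $\eta_k$ is determined by $I_k$, and $|\eta_k-\eta|\le2\gamma_k$. The two functions differ only on $I_{\min\{k+1,r\}}$ for the nested prior, and only on $I_k$ for the threshold prior. Given $I_{k-1}$, any fixed point lies in this set with probability at most $q_k/p_{k-1}$.

Consider the modified experiment in which stage $k$ is answered according to $\eta_k$. There, the queries of stage $k$ are independent of $(I_k,\dots,I_r)$ given $I_{k-1}$. Compare the joint laws of $(I_r,\omega,\text{transcript})$ in the two experiments. By the chain rule and \eqref{e:scales},
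\[
\mathrm{KL}(\text{modified}\,\|\,\text{true})\le\sum_{k=1}^rB\,\frac{q_k}{p_{k-1}}\cdot\frac43(2\gamma_k)^2\le6rB\tau=\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. In the modified experiment $\omega$ is independent of everything else, so the output at $I_r$ differs from $\omega$ with probability $1/2$. In the true experiment this has probability at least $1/4$, and it costs $\gamma_rp_r$.
\end{proof}

The \emph{planted prior} uses $Z^\vc$. Each point independently receives type $k$ with probability $p_k/r$, for $1\le k<r$, and type $0$ otherwise. So each type $k<r$, including $0$, has probability at least $p_k/r$. A point of type $k$ has $\eta=\gamma_k$. Then the value at a uniformly random point $a^*$ is overwritten by $\omega\gamma_r$. Finally, we condition on the event $\mathcal N$ that, for each $1\le k<r$, the points of type at least $k$ have mass at most $16rp_k$.

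\begin{lemma}\label{l:planted}
With $\tau=2^{-14}/(r^5B)$, the planted prior is $(B,\gamma_rp_r)$-hard and satisfies \eqref{e:tsy} with constant $17r2^\alpha$.
\end{lemma}

\begin{proof}
If $\{\mu\le\gamma\}$ is nonempty, let $k$ be the least index with $\gamma_k\le\gamma$. On $\mathcal N$ this set has mass at most $16rp_k+p_r\le17r(2\gamma)^\alpha$.

Let $\P$ be the law of the experiment without conditioning on $\mathcal N$. The points of type at least $k$ have expected mass at most $p_k$, so $\P(\mathcal N)\ge15/16$ by Markov's inequality. It therefore suffices to show that $\P(\hat h(a^*)=\omega)\le11/16$.

For $0\le k\le r$, let $\P_k$ be the law in which the value at $a^*$ is overwritten by $\gamma_k$ instead. Put $n_k=16r^2Bp_r/p_{k-1}$, which is nondecreasing in $k$. Let $\cA_k$ be the event that $a^*$ is queried at most $n_l$ times in stage $l$, for every $l\le k$. We need two estimates.

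First, let $\mathcal B\subseteq\cA_k$ be an event determined by $a^*$, $\omega$, the learner's randomness and the answers of the first $k$ stages. Then
\begin{equation}\label{e:tv}
\P(\mathcal B)\le\P_k(\mathcal B)+1/(16r).
\end{equation}
For $k=0$ the two probabilities are equal. For $k\ge1$, generate in advance a sequence of answers for each point. The event $\mathcal B$ depends on the sequence at $a^*$ only through its first $\lfloor rn_k\rfloor$ entries, and everything else has the same law under $\P$ and $\P_k$. By \eqref{e:scales}, those entries contribute a divergence of at most
\[
rn_k\cdot\tfrac43(2\gamma_k)^2\le\tfrac{256}3r^3B\tau\le1/(128r^2).
\]
Pinsker's inequality gives \eqref{e:tv}.

Second, let $0\le k<r$. Call a point \emph{heavy} if it is queried more than $n_{k+1}$ times in stage $k+1$. At most $B/n_{k+1}$ points are heavy. Let $\P'$ be the law with no overwriting. Given $a^*=a$, the transcript under $\P_k$ has the same law as under $\P'$ given that $a$ has type $k$. Hence
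\[
\P_k(a^*\text{ is heavy})=p_r\sum_{a\in\Omega}\P'(a\text{ is heavy}\mid a\text{ has type }k)\le p_r\cdot\frac r{p_k}\cdot\frac B{n_{k+1}}=\frac1{16r}.
\]

The queries of stage $k+1$ are determined by the first $k$ stages. So \eqref{e:tv} applies to $\cA_k\setminus\cA_{k+1}$, and the two estimates give $\P(\cA_k\setminus\cA_{k+1})\le1/(8r)$. Thus $\P(\cA_r)\ge7/8$. Under $\P_r$, the sign $\omega$ is independent of $\hat h(a^*)$. So \eqref{e:tv} also gives $\P(\cA_r\cap\{\hat h(a^*)=\omega\})\le1/2+1/16$. Altogether $\P(\hat h(a^*)=\omega)\le11/16$.
\end{proof}

The \emph{needle prior} is uniform on $2rB$ points. It has $\eta=1$ everywhere, except that $\eta=\omega$ at one uniformly random point. It satisfies \eqref{e:tsy} with $c=1$. A learner that receives only the answer $+1$ misses this point with probability at least $1/2$. On that event the true run is the same, and its output does not depend on $\omega$. So the needle prior is $(B,1/(2rB))$-hard.

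\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Add the extra point to each prior, so that $c=1$. By \eqref{e:scales}, the nested, threshold and planted priors are then $(B,(2r)^{-C}B^{-\kappa(Z_r)})$-hard for their respective sequences. Using the needle prior instead when $\kappa(Z_r)>1$ gives the capped exponents. It remains to realize the priors in the stated classes. Exchanging the two labels at any fixed points of $\Omega$ does not affect hardness.

(a) Place the nested and needle priors for all pairs $(r,B)$ on disjoint domains. Let $\cG_1$ consist of all functions $\eta$ in their supports, each extended by $1$ outside its own domain. For a pair $(x,\theta)$, the set $\{\eta\in\cG_1:\eta(x)\le\theta\}$ is empty, is all of $\cG_1$, is a single function, or consists of the functions of one nested prior with a prescribed $I_k$. Any two such sets are nested or disjoint, so no two pairs are shattered. Thus $\cG_1$ has VC-subgraph dimension at most $1$.

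Take $V$ disjoint copies of the domain, and let $\cF$ consist of the functions $(1+\eta)/2$ such that $\eta$ restricts to a member of $\cG_1$ on each copy. A shattered set has at most one pair per copy, so the dimension is at most $V$. The product reduction gives the claim.

(b) Under the planted and needle priors, $h^*$ is negative on at most one point. If $s=\infty$, identify the domain with a star, and exchange labels so that its center is positive everywhere. Then $h^*\in\cH$.

In a product of $d$ copies, $h^*$ is negative on a set $A$ of at most $d$ points. Map the domain to points $(t,t^2,\dots,t^{2d})$ with distinct integers $t$. The polynomial $\prod_{a\in A}(t-a)^2-1/2$ is negative at an integer $t$ exactly when $t\in A$. So $h^*$ is an affine halfspace, and the product reduction applies.

(c) Under the threshold prior, with the extra point placed last, $h^*(i)=+1$ exactly when $i\ge k$, for some $k$ in the domain. Lemma~\ref{l:ramsey} realizes all these classifiers in $\cH$, up to exchanges of labels.
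\end{proof}

\section{Ancillary technical results}\label{sa:anc}

\begin{lemma}\label{l:pool}
Let $\cH$ have VC dimension at most $d$, and assume \eqref{e:tsy}. With probability at least $1-\delta/4$ over the pool,
\[
M(\gamma)\le2cT\gamma^\alpha+\lambda\quad\text{for all }\gamma>0,\qquad T\,\cE(h)\le2R(h)+d\lambda\quad\text{for all }h\in\cH .
\]
\end{lemma}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl05}. Suppose a family of sets has at most $\Gamma$ traces on any $2T$ points. The inequalities imply that, with probability at least $1-2\delta'$, the true and empirical measures of every set in the family are each at most twice the other plus $4\log(4\Gamma/\delta')/T$.

Take $\delta'=\delta/16$. The sets $\{\mu\le\gamma\}$ have $\Gamma\le2T+1$, which gives the first claim. The sets $\{h\ne h^*\}\cap\{\mu>t\}$ have $\Gamma\le(2T+1)^{d+1}$. Integrating over $t\in[0,1]$ gives the second.
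\end{proof}

\begin{lemma}\label{l:rec}
Let $0<\tau\le1$ and $1\ge p_0\ge\dots\ge p_r>0$, with $p_r^{\,b+1}\le\tau p_{r-1}$. Put $\epsilon=\sqrt{\tau p_{r-1}p_r}$.
\begin{enumerate}
\item[(a)] If $p_k^{\,b}\le\tau\max_{k\le j<r}p_{j-1}/p_{j+1}$ for $1\le k<r$, then $\epsilon\le\tau^{\kappa^\reg_r}$.
\item[(b)] If $p_k^{\,b}\,p_r\le\tau p_{k-1}$ for $1\le k<r$, then $\epsilon\le\tau^{\kappa^\vc_r}$.
\item[(c)] If $p_k^{\,b+1}\le\tau p_{k-1}$ for $1\le k<r$, then $\epsilon\le\tau^{\kappa^\thr_r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\frac\alpha2\log\frac1\tau\ge0$, $a_k=L+\log p_k$ and $\Sigma=a_{r-1}+a_r$. Then $L\ge a_0\ge\dots\ge a_r$ and $p_k^{\,b}=\tau e^{ba_k}$. The common hypothesis reads $(b+1)a_r\le a_{r-1}$. Since $\epsilon=\tau^{(1+\alpha)/2}e^{\Sigma/2}$,
\[
\Sigma\le(b+2)L/Z\ \text{ implies }\ \epsilon\le\tau^{\kappa(Z)},\qquad\text{and}\qquad\Sigma\le(2-b)L\ \text{ implies }\ \epsilon\le\tau .
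\]
In (a) and (b), either conclusion suffices.

Suppose that $\xi a_{r-1}+\zeta a_r\le L$, where $\xi\ge\zeta\ge0$ and $\xi>0$. Then the first premise holds with $Z=(b+1)\xi+\zeta$, because
\begin{equation}\label{e:id}
(b+2)(\xi a_{r-1}+\zeta a_r)-Z\Sigma=(\xi-\zeta)\bigl(a_{r-1}-(b+1)a_r\bigr)\ge0 .
\end{equation}
Taking $(\xi,\zeta)=(1,0)$ settles $r=1$. Now let $r\ge2$.

(c) Here $a_{k-1}\ge(b+1)a_k$. Apply \eqref{e:id} with $\xi=(b+1)^{r-1}$ and $\zeta=0$.

(b) Here $a_{k-1}\ge ba_k+a_r$. Iterating gives $\xi a_{r-1}+\zeta a_r\le L$ with $\xi=b^{r-1}$ and $\zeta=1+b+\dots+b^{r-2}$. Note that $(b+1)\xi+\zeta=Z^\vc_r$. If $\xi\ge\zeta$, apply \eqref{e:id}. Otherwise, using $\xi-1=(b-1)\zeta$,
\[
\zeta\Sigma\le L+(\zeta-\xi)a_{r-1}\le(1+\zeta-\xi)L=\zeta(2-b)L .
\]

(a) We may assume $\Sigma>0$, so $a_k>0$ for all $k<r$. For each $1\le k<r$, choose $j$ with $k\le j<r$ and $ba_k\le a_{j-1}-a_{j+1}$. If $b\le1$, the case $k=r-1$ gives $\Sigma\le a_{r-2}+(1-b)a_{r-1}\le(2-b)L$.

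Now let $b>1$. If $j>k$ for some $k$, then $a_r\le a_{j+1}\le a_{j-1}-ba_k\le(1-b)a_k$. Hence $0<\Sigma\le(2-b)a_k$. This forces $b<2$, and so $\Sigma\le(2-b)L$.

Otherwise $a_{k-1}\ge ba_k+a_{k+1}$ for all $1\le k<r$. Let $F_0=0$, $F_1=1$ and $F_{k+1}=bF_k+F_{k-1}$. By induction, $a_0\ge F_ka_{k-1}+F_{k-1}a_k$ for $1\le k\le r$. Since $b>1$, we have $F_r\ge F_{r-1}$. Also $(b+1)F_r+F_{r-1}=Z^\reg_r$, as both sides obey the same recurrence and agree for $r=1,2$. Apply \eqref{e:id} with $(\xi,\zeta)=(F_r,F_{r-1})$.
\end{proof}

The last lemma is an infinite form of a Ramsey argument of \citet{lkfs22}.

\begin{lemma}\label{l:ramsey}
Let $\cH$ be infinite with $s<\infty$. There are distinct points $x_1,x_2,\dots$, signs $\sigma_1,\sigma_2,\dots$ and $h_1,h_2,\dots\in\cH$ such that $h_k(x_i)=\sigma_i$ for $i<k$ and $h_k(x_i)=-\sigma_i$ for $i\ge k$.
\end{lemma}

\begin{proof}
Let $\cH_0=\cH$. Given an infinite $\cH_{k-1}$, choose a point $x_k$ on which its members disagree. Choose $\sigma_k$ so that $\cH_k=\{h\in\cH_{k-1}:h(x_k)=\sigma_k\}$ is infinite, and pick $h_k\in\cH_{k-1}\setminus\cH_k$. The points are distinct, $h_k(x_i)=\sigma_i$ for $i<k$, and $h_k(x_k)=-\sigma_k$.

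Color each pair $k<i$ according to whether $h_k(x_i)=\sigma_i$. By Ramsey's theorem we may pass to an infinite subsequence on which all pairs have the same color. If equality always held, then $x_1,\dots,x_m$ would form a star centered at $h_{m+1}$ for every $m$, contradicting $s<\infty$. So $h_k(x_i)=-\sigma_i$ for all $i>k$.
\end{proof}

\end{document}
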